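# Convergence Analysis of an Anchored Interior Bregman Gradient Method for Vector Optimization Problems with Boundary Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Tang and Yang proved that the interior Bregman gradient method solves convex, relatively smooth vector optimization problems (VOPs) at the rate $\mathcal O(1/k)$. Their bound is infinite when the kernel is a barrier and the solution lies on the boundary. Their proof that the iterates converge needs a boundary condition which fails on curved domains. We remove both restrictions by adding a vanishing anchor term to the subproblem. For every ordering cone and every Legendre kernel, the last iterate satisfies an $\mathcal O(1/k)$ bound in which the Bregman distance is replaced by the smaller Fitzpatrick distance. This distance is finite up to the boundary for all self-concordant barriers, for which the unanchored method can lose a factor $\ln k$. We also obtain convergence of the whole sequence on arbitrary closed convex domains. For kernels that are finite on the boundary this preserves the order of the rate, and for barriers it costs a factor that may grow arbitrarily slowly.

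**Keywords** Vector optimization · Relative smoothness · Fitzpatrick distance · Barrier kernel · Convergence rate

**Mathematics Subject Classification** 65K05 · 90C25 · 90C29

## 1 Introduction

Throughout, $\mathbb R^m$ is ordered by a pointed closed convex cone $C$ with interior points. We write $u\preceq_C v$ if $v-u\in C$, and $u\prec_C v$ if $v-u\in\operatorname{int}C$. The problem under study is

$$
\min_{x\in\Omega}F(x),\tag{VOP}
$$

where $F:\Omega\to\mathbb R^m$, and $\Omega\subset\mathbb R^n$ is a closed convex set with interior points. The choice $C=\mathbb R^m_+$ gives multiobjective optimization.

Descent methods for (VOP) go back to Fliege and Svaiter [2] and Graña Drummond and Svaiter [3]. They do not fix a scalarization beforehand, and their iterates dominate the starting point. For convex objectives with Lipschitz gradients, the rate $\mathcal O(1/k)$ was established in [4, 5]. In single-objective optimization, smoothness relative to a Legendre kernel $\omega$ suffices for the same rate [6, 7], and the order $1/k$ is optimal for Bregman first-order methods with general kernels [8].

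Chen, Tang and Yang [1] brought these two lines together. Their interior Bregman gradient method is

$$
x^{k}=\arg\min_y\Big\{\max_{c\in G}\langle c,JF(x^{k-1})(y-x^{k-1})\rangle+\ell D_\omega(y,x^{k-1})\Big\},\tag{IBG}
$$

where $G$ is a compact convex set generating the dual cone. For convex problems with a bounded level set, [1, Theorem 3] states that $x^k$ tends to a weakly efficient point $x^*$, and that a weighted average of the entries of $F(x^k)-F(x^*)$ is at most $\ell D_\omega(x^*,x^0)/k$. The convergence statement assumes that, for all $x\in\Omega$ and $\{z^k\}\subset\operatorname{int}\Omega$,

$$
z^k\to x\ \Longrightarrow\ D_\omega(x,z^k)\to0,\tag{H1}
$$

$$
D_\omega(x,z^k)\to0\ \Longrightarrow\ z^k\to x.\tag{H2}
$$

Both parts of this theorem are limited at the boundary. If $\omega$ is a barrier, such as Burg's entropy or $-\ln\det$, then $D_\omega(x^*,x^0)=\infty$ at every boundary solution. The usual remedy compares the iterates with a nearby interior point and gives the order $\ln k/k$, as in the treatment of D-optimal design in [7]. For $m=1$, the method with logarithmic barriers was recently analyzed by De Marchi, Malitsky and Taylor [9].

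As for the iterates, Pauwels [10] showed that a continuous Legendre kernel on a compact domain satisfies (H1) only if the domain is a polytope. Without boundary conditions the iterates can diverge [11]; see also [12]. The recent convergence theory of Chen, Fan and So [13] concerns separable kernels and objectives with a scaled Kurdyka–Łojasiewicz property.

This leaves the question whether a method of the same type can keep both conclusions of [1, Theorem 3] at the boundary. We show that adding the term $\frac{3\ell}{k}D_\omega(y,x^0)$ to the subproblem makes this possible. Our results are as follows.

- For every Legendre kernel, every $y\in\Omega$ and every $k\ge1$,
$$
\min_{c\in G}\langle c,F(x^k)-F(y)\rangle\le\frac{10\,\ell\,\Gamma_\omega(y,x^0)}{k}+\frac{6u_0(x^0)}{k^2}.
$$
Here $u_0$ is the merit function and $\Gamma_\omega\le D_\omega$ is the Fitzpatrick distance. In particular, $u_0(x^k)=\mathcal O(1/k)$ for every self-concordant barrier (Theorem 2).
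- No bound of this form holds for (IBG), whatever the numerical constants (Proposition 2). A change of method is therefore necessary.
- If $\omega$ is finite on $\Omega$, then (H2) alone gives convergence of the whole sequence. After a fixed quadratic is added to the kernel, (H2) is unnecessary too. For barriers, the whole sequence converges if the weight of the quadratic tends to infinity, however slowly (Theorem 3).

To our knowledge, the rate and the convergence theorem for barriers are new even for $m=1$.

Several ingredients are known. Anchoring is due to Halpern [14], and convergence to a projection of the anchor is typical of such schemes. For $m=1$ our basic iteration is a form of Nesterov's dual averaging [15], which was studied under relative smoothness in [7]. Vanishing Tikhonov terms were used for Euclidean multiobjective dynamics in [16]. The distance $\Gamma_\omega$ comes from Fitzpatrick's function [17] and is studied in [18]. For self-concordant barriers, logarithmic growth along segments is classical [19]. What we add is the analysis in Lemmas 3 and 4, which controls the recent growth of $D_\omega(x^k,x^0)$ instead of its size.

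Sect. 2 fixes notation and assumptions. Sect. 3 treats the merit function and the Fitzpatrick distance. Sect. 4 presents the method and its convergence analysis, and Sect. 5 concludes.

## 2 Preliminaries

### 2.1 Notations

- $\|\cdot\|$ is the Euclidean norm, and $t_+=\max\{t,0\}$.
- $JF(x)$ is the Jacobian of $F$ at $x$.
- $C^*=\{c:\langle c,v\rangle\ge0\ \ \forall v\in C\}$ is the dual cone.
- $e\in\operatorname{int}C$ is fixed, and $G=\{c\in C^*:\langle c,e\rangle=1\}$.
- $\varphi(v)=\max_{c\in G}\langle c,v\rangle$ and $\psi(v)=\min_{c\in G}\langle c,v\rangle=-\varphi(-v)$.

### 2.2 Vector optimization

**Definition 1.** A point $x^*\in\Omega$ is *weakly efficient* if no $x\in\Omega$ satisfies $F(x)\prec_C F(x^*)$.

**Definition 2.** The map $F$ is *$C$-convex* if $\langle c,F(\cdot)\rangle$ is convex on $\Omega$ for each $c\in G$.

If such a map is differentiable at $x\in\operatorname{int}\Omega$, then $JF(x)(y-x)\preceq_C F(y)-F(x)$ for all $y\in\Omega$.

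The set $G$ is compact and convex, and it spans $\mathbb R^m$. The functions $\varphi$ and $\psi$ are continuous, positively homogeneous and nondecreasing with respect to $\preceq_C$, and $\varphi$ is subadditive. We also use the following facts without comment:

$$
\psi(v+te)=\psi(v)+t,\qquad \varphi(v)\le t\iff v\preceq_C te,\qquad \psi(v)>0\iff0\prec_C v .
$$

### 2.3 Relative smoothness

A *Legendre function* is a proper closed convex function $\omega$ that is essentially smooth and is strictly convex on $\operatorname{int}\operatorname{dom}\omega$. Its subdifferential is empty outside this interior [20, Theorem 26.1]. For $x\in\operatorname{int}\operatorname{dom}\omega$, its Bregman distance is

$$
D_\omega(y,x)=\omega(y)-\omega(x)-\langle\nabla\omega(x),y-x\rangle\in[0,\infty].
$$

**Definition 3** [1]. The map $F$ is *$(L,C,e)$-smooth relative to $\omega$* if

$$
F(y)\preceq_C F(x)+JF(x)(y-x)+LD_\omega(y,x)e\qquad\forall x,y\in\operatorname{int}\Omega .
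$$

The following assumption is in force throughout.

**Assumption 1.**

(i) $\omega$ is a Legendre function with $\operatorname{cl}\operatorname{dom}\omega=\Omega$, and $x^0\in\operatorname{int}\Omega$.

(ii) $F$ is continuous and $C$-convex on $\Omega$, differentiable on $\operatorname{int}\Omega$, and $(L,C,e)$-smooth relative to $\omega$ for some $L>0$.

(iii) The level set $\mathcal L=\{x\in\Omega:F(x)\preceq_C F(x^0)\}$ is bounded.

Thus $\mathcal L$ is compact and convex. Unlike [1], we do not require $\omega$ to be supercoercive.

**Remark 1.** The proofs remain valid if $F$ is defined and $C$-convex only on a convex set between $\operatorname{int}\Omega$ and $\Omega$, provided that $\mathcal L$ is compact and $F$ is continuous on $\mathcal L$. Comparison points are then taken in that convex set. This allows objectives that blow up on part of the boundary, as in D-optimal design.

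## 3 Merit Function and Fitzpatrick Distance

### 3.1 The merit function

Following [1, 5], we measure accuracy by

$$
u_0(x)=\sup_{y\in\Omega}\psi\big(F(x)-F(y)\big).
$$

This function is nonnegative and vanishes exactly at the weakly efficient points. Only points with $F(y)\preceq_C F(x)$ matter in the supremum. Hence, for $x\in\mathcal L$, the supremum may be taken over $\mathcal L$ and is finite.

**Remark 2.** The generating set used in [1] is normalized by $0<\langle c,e\rangle\le1$. The merit function of [1] is therefore no larger than ours, and our upper bounds apply to it.

### 3.2 Properties of the Fitzpatrick distance

**Definition 4** (cf. [17, 18]). For $y\in\Omega$ and $x\in\operatorname{int}\Omega$, the *Fitzpatrick distance* is

$$
\Gamma_\omega(y,x)=\sup_{w\in\operatorname{int}\Omega}\langle\nabla\omega(w)-\nabla\omega(x),\,y-w\rangle .
$$

**Definition 5.** We call $\omega$ a *$\vartheta$-barrier* if $\langle\nabla\omega(w),y-w\rangle\le\vartheta$ for all $w\in\operatorname{int}\Omega$ and $y\in\Omega$.

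Every $\vartheta$-self-concordant barrier satisfies this inequality [19, Sect. 2.3]. So does every kernel for which $\exp(-\omega/\vartheta)$ is concave on $\operatorname{int}\Omega$, because the tangent planes of a positive concave function are nonnegative on $\Omega$. Examples are Burg's entropy $-\sum_i\ln x_i$ and the function $-\ln\det$.

**Proposition 1.** *Let $y\in\Omega$ and $x\in\operatorname{int}\Omega$.*

(i) $0\le\Gamma_\omega(y,x)\le D_\omega(y,x)$.

(ii) *If $\omega$ is a $\vartheta$-barrier, then $\Gamma_\omega(y,x)\le2\vartheta+\langle\nabla\omega(x),x-y\rangle$. If also $\nabla\omega(x)=0$, then $\Gamma_\omega(y,x)\le\vartheta$.*

(iii) *For $w\in\operatorname{int}\Omega$ and $\lambda\in(0,1)$,*

$$
D_\omega\big(y+\lambda(w-y),x\big)\le D_\omega(w,x)+\Gamma_\omega(y,x)\ln\frac1\lambda .\tag{1}
$$

*Proof.* (i) The expression under the supremum equals $D_\omega(y,x)-D_\omega(y,w)-D_\omega(w,x)$ when $y\in\operatorname{dom}\omega$. This gives the upper bound, which is trivial for other $y$. The choice $w=x$ gives the lower bound.

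(ii) Write the same expression as

$$
\langle\nabla\omega(w),y-w\rangle+\langle\nabla\omega(x),w-x\rangle+\langle\nabla\omega(x),x-y\rangle .
$$

Each of the first two terms is at most $\vartheta$. The last two vanish if $\nabla\omega(x)=0$.

(iii) For $t\in(0,1]$, the point $w_t=y+t(w-y)$ is interior, and

$$
-\frac{d}{dt}D_\omega(w_t,x)=\frac1t\langle\nabla\omega(w_t)-\nabla\omega(x),y-w_t\rangle\le\frac{\Gamma_\omega(y,x)}t .
$$

Integrate over $[\lambda,1]$. $\square$

**Remark 3.** For Burg's entropy, maximizing in each coordinate gives

$$
\Gamma_\omega(y,x)=\sum_{i=1}^n\Big(\sqrt{y_i/x_i}-1\Big)^2 .
$$

A zero coordinate of $y$ contributes $1$ to this sum, whereas it makes $D_\omega(y,x)$ infinite.

## 4 Anchored Interior Bregman Gradient Method for VOPs

The method has an optional quadratic term, which is needed only for some of the statements on convergence of the iterates. Call a sequence $\{\gamma_k\}_{k\ge0}\subset[0,\infty)$ *admissible* if

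$$
0\le\gamma_k-\gamma_{k-1}\le\frac1k,\qquad\frac{\gamma_{k+1}}{k+1}\le\frac{\gamma_k}{k}\qquad(k\ge1).
$$

Constant sequences are admissible, and the basic method has $\gamma_k\equiv0$. Admissible sequences can also diverge arbitrarily slowly. Given a nondecreasing sequence $1\le t_k\to\infty$, take $\gamma_0=1$ and $\gamma_k=\min\{t_k,\gamma_{k-1}+1/k\}$.

Put $Q(y)=\frac12\|y-x^0\|^2$ and $\omega_k=\omega+\gamma_kQ$, and write

$$
D_k(y,x)=D_{\omega_k}(y,x)=D_\omega(y,x)+\tfrac{\gamma_k}2\|y-x\|^2,\qquad R_k(y)=D_k(y,x^0).
$$

> **Algorithm 1** (anchored interior Bregman gradient method)
>
> **Data:** $x^0\in\operatorname{int}\Omega$, $\ell\ge L$, and an admissible sequence $\{\gamma_k\}$.
>
> **For** $k=1,2,\dots$, let $x^k$ be the minimizer of
> $$\Theta_k(y)=\varphi\big(JF(x^{k-1})(y-x^{k-1})\big)+\ell D_k(y,x^{k-1})+\frac{3\ell}{k}R_k(y).$$

As in (IBG), an iteration uses one Jacobian and one Bregman subproblem. For $\gamma_k\equiv0$, the optimality condition reads

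$$
\nabla\omega(x^k)=\frac{k}{k+3}\Big(\nabla\omega(x^{k-1})-\frac1\ell JF(x^{k-1})^Tc^k\Big)+\frac{3}{k+3}\nabla\omega(x^0)
$$

for some $c^k\in G$.

**Lemma 1 (Descent property).** *Algorithm 1 is well defined, and $x^k\in\mathcal L\cap\operatorname{int}\Omega$ for all $k$. For $k\ge1$ and $z\in\operatorname{dom}\omega$,*

$$
F(x^k)+\frac{3\ell}kR_k(x^k)e\preceq_C F(x^{k-1})+\frac{3\ell}kR_k(x^{k-1})e,\tag{2}
$$

$$
k\,\psi\big(F(x^k)-F(z)\big)+3\ell\big(R_k(x^k)-R_k(z)\big)\le\ell kD_k(z,x^{k-1})-\ell(k+3)D_k(z,x^k).\tag{3}
$$

*Proof.* Suppose that $x^{k-1}$ is interior and that

$$
F(x^{k-1})+\frac{3\ell}kR_k(x^{k-1})e\preceq_C F(x^0).\tag{4}
$$

This holds for $k=1$. By relative smoothness and $\ell D_k\ge LD_\omega$,

$$
\Theta_k(y)\ge\varphi\big(F(y)-F(x^{k-1})\big)+\frac{3\ell}kR_k(y)\qquad\forall y\in\operatorname{int}\Omega .\tag{5}
$$

Consider the closed convex set $Y=\{y:\Theta_k(y)\le\Theta_k(x^{k-1})\}$, and note that $\Theta_k(x^{k-1})=\frac{3\ell}kR_k(x^{k-1})$. By (5), every $y\in Y\cap\operatorname{int}\Omega$ satisfies (2) with $y$ in place of $x^k$. By (4), such a point belongs to $\mathcal L$. Every point of $Y$ is a limit of such points along the segment joining it to $x^{k-1}$. Hence $Y$ is compact, and $\Theta_k$ has a minimizer $x^k$.

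The function $\Theta_k$ is the sum of $\ell(1+3/k)\omega_k$ and a finite convex function. By the subdifferential sum rule, $\partial\omega(x^k)\ne\emptyset$, so $x^k$ is interior. Uniqueness follows from strict convexity. We have thus proved (2) and $x^k\in\mathcal L$. Admissibility gives $R_{k+1}/(k+1)\le R_k/k$, so (4) holds at the next index. This completes the induction.

The same decomposition of $\Theta_k$ and the optimality of $x^k$ yield

$$
\Theta_k(x^k)+\ell\Big(1+\frac3k\Big)D_k(z,x^k)\le\Theta_k(z).
$$

Bound $\Theta_k(x^k)$ from below by (5). In $\Theta_k(z)$, use convexity and subadditivity:

$$
\varphi\big(JF(x^{k-1})(z-x^{k-1})\big)\le\varphi\big(F(z)-F(x^{k-1})\big)\le\varphi\big(F(x^k)-F(x^{k-1})\big)-\psi\big(F(x^k)-F(z)\big).
$$

Cancelling the common term and multiplying by $k$ gives (3). $\square$

We now introduce the quantities used in the analysis. Let $\Delta=\frac12(\operatorname{diam}\mathcal L)^2$. Put $M=0$ if $\{\gamma_k\}$ is constant, and $M=\Delta$ otherwise. Then

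$$
D_k(y,x)\le D_{k-1}(y,x)+\frac Mk\qquad(y\in\mathcal L,\ x\in\mathcal L\cap\operatorname{int}\Omega).\tag{6}
$$

For $k\ge0$, define

$$
p_k=\ell R_k(x^k)\ge0,\qquad f^k=F(x^k)+\frac{6\ell M}{k+1}e,\qquad A_k=(k+1)(k+2)(k+3).
$$

Note that $p_0=0$, and that $f^k=F(x^k)$ for the basic method. From (2), (6) and $3/k^2\le6/(k(k+1))$ we obtain

$$
f^k+\frac3kp_ke\preceq_C f^{k-1}+\frac3kp_{k-1}e\qquad(k\ge1).\tag{7}
$$

The weights satisfy

$$
A_{k+1}-A_k=\frac{3A_k}{k+1},\qquad(k+1)A_{k+1}-kA_k=4A_k,\qquad\sum_{j=1}^kA_{j-1}=\frac{kA_k}4 .\tag{8}
$$

Finally, for $k\ge1$, define a past average and a future infimum:

$$
\bar p_k=\frac1{A_k}\sum_{i=0}^{k-1}(A_{i+1}-A_i)p_i,\qquad\underline p_k=\inf_{i\ge k}p_i .
$$

The sequence $\{F(x^k)\}$ need not be monotone. The next lemma limits how much it can increase.

**Lemma 2.** *For $i\ge k\ge1$,*

$$
F(x^i)\preceq_C f^k+\frac3k\big(p_k-\underline p_k\big)e.\tag{9}
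$$

*Proof.* We have $p_i-\underline p_k\ge0$ for $i\ge k$. By (7), the vectors $f^i+\frac3i(p_i-\underline p_k)e$ are therefore nonincreasing in $i\ge k$. Each of them is at least $F(x^i)$ in the order $\preceq_C$. $\square$

**Lemma 3 (Fundamental inequality).** *For $z\in\mathcal L\cap\operatorname{dom}\omega$ and $k\ge1$,*

$$
k\,\psi\big(f^k-F(z)\big)+3p_k+\bar p_k+4\ell D_k(z,x^k)\le4\ell\big(R_k(z)+3M\big).\tag{10}
$$

*Proof.* Fix $k$, and set

$$
r=\ell\big(R_k(z)+3M\big),\qquad d_j=\ell D_j(z,x^j),\qquad b_j=\psi\big(f^j-F(z)\big)+\frac3jp_j .
$$

Apply (3) at an index $1\le j\le k$, and use $R_j(z)\le R_k(z)$. Replacing $F(x^j)$ by $f^j$ adds at most $6\ell M$ to the left side. By (6), we have $\ell jD_j(z,x^{j-1})\le jd_{j-1}+\ell M$. Hence

$$
jb_j\le3r+jd_{j-1}-(j+3)d_j .
$$

Multiplication by $(j+1)(j+2)$ gives

$$
A_{j-1}b_j\le(A_j-A_{j-1})r+A_{j-1}d_{j-1}-A_jd_j .
$$

Summing and using $d_0\le r$, we get

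$$
\sum_{j=1}^kA_{j-1}b_j\le A_k(r-d_k).\tag{11}
$$

On the other hand, (7) implies $b_i-b_{i+1}\ge3p_i/(i(i+1))$ for $i\ge1$. Summation by parts and (8) yield

$$
\sum_{j=1}^kA_{j-1}b_j=\frac{kA_k}4b_k+\sum_{i=1}^{k-1}\frac{iA_i}4(b_i-b_{i+1})\ge\frac{A_k}4\big(kb_k+\bar p_k\big).
$$

Together with (11), this proves (10). $\square$

We first record a global convergence result, valid for every Legendre kernel.

**Theorem 1.** *Let $\{x^k\}$ be generated by Algorithm 1. Then:*

(i) *$F(x^k)$ converges to a vector $F^*\preceq_C F(x^0)$;*

(ii) *every accumulation point of $\{x^k\}$ is weakly efficient.*

*Proof.* By (7), the vectors $v^k=f^k+\frac3kp_ke$ are nonincreasing. For each $c\in G$, the numbers $\langle c,v^k\rangle$ are bounded below by $\min_{\mathcal L}\langle c,F\rangle$. Since $G$ spans $\mathbb R^m$, the sequence $v^k$ has a limit $F^*$.

Divide (10) by $k$ and use $\gamma_k/k\to0$. This shows that

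$$
\psi\big(F^*-F(z)\big)\le0\tag{12}
$$

for $z\in\mathcal L\cap\operatorname{int}\Omega$. By continuity along segments to $x^0$, (12) holds for all $z\in\mathcal L$.

Let $\bar x$ be an accumulation point. Each $v^k-F(x^k)$ is a nonnegative multiple of $e$, so $F^*-F(\bar x)=te$ for some $t\ge0$. Inequality (12) forces $t=0$. Since $\mathcal L$ is compact, (i) follows. A point $z$ with $F(z)\prec_C F^*$ would belong to $\mathcal L$ and violate (12), which proves (ii). $\square$

### 4.1 Sublinear convergence

For a barrier kernel, $p_k$ may be of order $\ln k$. We therefore apply (10) at a point between $x^k$ and the comparison point, so that only the difference $p_k-\bar p_k$ remains. The descent property then bounds this difference by the past objective gaps.

**Lemma 4.** *Let $y\in\mathcal L$ satisfy $\Gamma_\omega(y,x^0)<\infty$. Define $g_k=\psi(f^k-F(y))$ and*

$$
\beta_k=\ell\Big[\Gamma_\omega(y,x^0)\ln\tfrac32+\gamma_k\big(Q(y)-Q(x^k)\big)_++3M\Big],
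$$

$$
\sigma_k=\frac{k}{(k+2)(k+3)}\Big[3g_0+6\sum_{j=1}^{k-1}\Big(1+\frac3j\Big)\beta_j\Big].
$$

*Then, for all $k\ge1$,*

$$
\frac k3g_k+p_k-\bar p_k\le\frac43\sigma_k,\qquad kg_k\le2\sigma_k+6\beta_k .\tag{13}
$$

*Proof.* Take $z=\frac13y+\frac23x^k\in\mathcal L\cap\operatorname{int}\Omega$. By (1) and the convexity of $Q$,

$$
\ell\big(R_k(z)+3M\big)\le p_k+\beta_k .
$$

Convexity of $F$ gives $F(z)\preceq_C\frac13F(y)+\frac23f^k$, so $\psi(f^k-F(z))\ge g_k/3$. Substituting both estimates into (10), we obtain

$$
\frac k3g_k\le p_k-\bar p_k+4\beta_k .\tag{14}
$$

Next, (7) implies $p_i-p_{i-1}\le\frac i3(g_{i-1}-g_i)$. Summing by parts twice, and using $p_0=0$ and (8), we find

$$
A_k(p_k-\bar p_k)=\sum_{i=1}^kA_i(p_i-p_{i-1})\le\frac13\sum_{i=1}^kiA_i(g_{i-1}-g_i)=\frac43\sum_{i=0}^{k-1}A_ig_i-\frac k3A_kg_k .
$$

With $\tau_k=A_k^{-1}\sum_{i=0}^{k-1}A_ig_i$, this reads

$$
\frac k3g_k+p_k-\bar p_k\le\frac43\tau_k .\tag{15}
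$$

Adding (14) and (15) gives

$$
kg_k\le2\tau_k+6\beta_k .\tag{16}
$$

It remains to show that $\tau_k\le\sigma_k$. We have $\tau_1=g_0/4$ and $\tau_{k+1}=\frac{k+1}{k+4}(\tau_k+g_k)$. By (16),

$$
\frac{(k+3)(k+4)}{k+1}\tau_{k+1}\le\frac{(k+2)(k+3)}k\tau_k+6\Big(1+\frac3k\Big)\beta_k .
$$

Summing these inequalities proves $\tau_k\le\sigma_k$. No assumption on the sign of $g_k$ was used. $\square$

To state the rate for the merit function, put

$$
\nu=\sup_{z\in\mathcal L}\ \inf\big\{\Gamma_\omega(y,x^0):y\in\Omega,\ F(y)\preceq_C F(z)\big\}.
$$

This is the analogue of the Euclidean radius used in [5]. By Proposition 1, it is finite if $\omega$ is bounded on $\mathcal L$ or is a $\vartheta$-barrier. For $m=1$, it is the infimum of $\Gamma_\omega(\cdot,x^0)$ over the solution set.

**Theorem 2.** *Let $\{x^k\}$ be generated by Algorithm 1.*

(i) *If $\gamma_k\equiv0$, then for all $y\in\Omega$ and $k\ge1$,*

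$$
\psi\big(F(x^k)-F(y)\big)\le\frac{10\,\ell\,\Gamma_\omega(y,x^0)}k+\frac{6\,\psi\big(F(x^0)-F(y)\big)}{(k+2)(k+3)} .
$$

*The left side is also at most $4\ell D_\omega(y,x^0)/k$.*

(ii) *If $\gamma_k\equiv0$, then for all $k\ge1$,*

$$
u_0(x^k)\le\frac{10\,\ell\,\nu}k+\frac{6u_0(x^0)}{k^2}.
$$

*If $\omega$ is a $\vartheta$-barrier minimized at $x^0$, then $\nu$ may be replaced by $\vartheta$.*

(iii) *If $\nu<\infty$, then $u_0(x^k)=\mathcal O\big((1+\gamma_k)/k\big)$ for every admissible sequence.*

*Proof.* Since $3/j\le1/2$ for $j\ge6$,

$$
\sum_{j=1}^{k-1}\Big(1+\frac3j\Big)\le\frac32(k-1)+\sum_{j=1}^5\Big(\frac3j-\frac12\Big)\le\frac32(k+2).
$$

In the setting of Lemma 4, the second inequality in (13) therefore gives

$$
\psi\big(F(x^k)-F(y)\big)\le g_k\le\frac{24}k\max_{1\le j\le k}\beta_j+\frac{6g_0}{(k+2)(k+3)} .\tag{17}
$$

(i) Let $y\in\mathcal L$. Either bound is trivial if its right side is infinite. Otherwise, the first follows from (17), because $\beta_j=\ell\,\Gamma_\omega(y,x^0)\ln\frac32$ and $24\ln\frac32<10$. The second follows from (10) with $z=y$.

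If $y\notin\mathcal L$, then $\psi(F(x^k)-F(y))\le\psi(F(x^0)-F(y))<0$, and both bounds hold.

(ii) If $F(y)\preceq_C F(z)$, then $\psi(F(x^k)-F(z))\le\psi(F(x^k)-F(y))$. Apply (i), with $\psi(F(x^0)-F(y))\le u_0(x^0)$. Then take the infimum over such $y$ and the supremum over $z\in\mathcal L$. The last claim follows from Proposition 1(ii).

(iii) In (17) we have $g_0\le u_0(x^0)+6\ell M$ and $\beta_j\le\ell\big(\Gamma_\omega(y,x^0)+\gamma_k\Delta+3M\big)$ for $j\le k$. Conclude as in (ii). $\square$

The next example shows that the anchor cannot be omitted. We include it to make the comparison self-contained, and claim no novelty for the order $\ln k/k$ of the unanchored method; see [7, 9].

**Proposition 2.** *Let $\Omega=[0,1]^2$, $\omega(x)=-\sum_{i=1}^2\ln\big(x_i(1-x_i)\big)$ and $x^0=(\frac12,\frac12)$. For each $N\ge2$, there is a problem satisfying Assumption 1 with $L=1$, $\nu=2$ and $u_0(x^0)\le1$ on which (IBG), with any $\ell\ge1$, gives*

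$$
u_0(x^N)\ge\frac{\ln N}{56N}.
$$

*Proof.* Let $\kappa=\ln N/(28N)$ and $F=he$, where

$$
h(x)=\frac{x_1^2}{2-x_2}+\kappa(1-x_2).
$$

On $\operatorname{int}\Omega$, the Hessian of $h$ is positive semidefinite with trace at most $4$, while the eigenvalues of $\nabla^2\omega$ are at least $8$. So $L=1$ is valid. The unique minimizer is $y=(0,1)$, with $h(y)=0$. Hence $u_0=h$ and $u_0(x^0)\le1$. Also $\nabla\omega(x^0)=0$, and each coordinate contributes $\sup_{0<t<1}\big(1-\frac t{1-t}\big)=1$ to $\Gamma_\omega(y,x^0)$. Thus $\nu=2$.

Write $-\nabla\omega(x^k)=(a_k,q_k)$ and $s_k=x_1^k/(2-x_2^k)$. Then (IBG) becomes

$$
a_{k+1}=a_k+\frac{2s_k}\ell,\qquad q_{k+1}=q_k+\frac{s_k^2-\kappa}\ell,\qquad a_0=q_0=0 .
$$

Since $a_k=\frac1{x_1^k}-\frac1{1-x_1^k}\ge0$, we have $x_1^k\le\frac12$ and $a_k+1\le1/x_1^k\le a_k+2$. Consequently,

$$
\frac1{2(a_k+2)}\le s_k\le\min\Big\{\frac12,\frac1{a_k+1}\Big\}.
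$$

The upper bound gives

$$
(a_{k+1}+2)^2\le(a_k+2)^2+4s_k(a_k+2)+4s_k^2\le(a_k+2)^2+7 .
$$

Hence $(a_k+2)^2\le7(k+1)$, and the lower bound gives $s_k^2\ge1/(28(k+1))$. It follows that $\ell q_N\ge\frac{\ln N}{28}-\kappa N=0$. Therefore $x_2^N\le\frac12$ and $h(x^N)\ge\kappa/2$. $\square$

### 4.2 Strong convergence

With $F^*$ as in Theorem 1, let

$$
S=\{y\in\Omega:F(y)\preceq_C F^*\}.
$$

This is a compact convex subset of $\mathcal L$ that contains all accumulation points of $\{x^k\}$. By Lemma 2 and the convexity of $F$,

$$
k\,\psi\big(f^k-F(z)\big)+3p_k\ge3\underline p_k\qquad\forall z\in\operatorname{conv}\big(S\cup\{x^i:i\ge k\}\big).\tag{18}
$$

Indeed, letting $i\to\infty$ shows that the upper bound in (9) also holds for $F^*$. It therefore holds for $F(z)$ at every such $z$.

**Theorem 3.** *Let $\{x^k\}$ be generated by Algorithm 1.*

(i) *Let $\gamma_k\equiv\gamma\ge0$. Suppose that $S\cap\operatorname{dom}\omega\ne\emptyset$, which is automatic if $\operatorname{dom}\omega=\Omega$. If $x^*$ minimizes $D_\omega(\cdot,x^0)+\gamma Q$ over $S$, then*

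$$
D_\omega(x^*,x^k)+\frac\gamma2\|x^*-x^k\|^2\to0 .
$$

*Hence $x^k\to x^*$ if $\gamma>0$, and also if $\gamma=0$ and (H2) holds.*

(ii) *Let $\gamma_k\to\infty$. Suppose that $\Gamma_\omega(\cdot,x^0)$ is finite on $S$, which is automatic if $\omega$ is a $\vartheta$-barrier or $\operatorname{dom}\omega=\Omega$. Then $x^k$ converges to the Euclidean projection $x^*$ of $x^0$ onto $S$.*

*In each case the limit is weakly efficient and satisfies $F(x^*)\preceq_C F(x^0)$.*

*Proof.* The final statement follows from Theorem 1.

(i) Here $M=0$ and $R_k=R_0$ for all $k$. The function $R_0$ is lower semicontinuous, so $x^*$ exists and $r=\ell R_0(x^*)$ is finite. All accumulation points lie in $S$, which gives $\liminf p_k\ge r$. The definitions of $\underline p_k$ and $\bar p_k$ then give $\liminf\underline p_k\ge r$ and $\liminf\bar p_k\ge r$. By (10) and (18) with $z=x^*$,

$$
0\le4\ell D_k(x^*,x^k)\le4r-3\underline p_k-\bar p_k .
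$$

The upper limit of the right side is at most zero, as required.

(ii) The point $x^*$ minimizes $Q$ over $S$, and $S$ contains all accumulation points. Hence

$$
\varepsilon_k:=\sup_{i\ge k}\big(Q(x^*)-Q(x^i)\big)_+\to0 .
$$

Apply Lemma 4 with $y=x^*$. Since $\gamma_k\to\infty$, we have $\beta_k=o(\gamma_k)$. As $\{\gamma_k\}$ is nondecreasing, averaging gives $\sigma_k=o(\gamma_k)$. From (18) with $z=x^*$ and the first inequality in (13), we obtain

$$
\underline p_k-\bar p_k\le\frac k3g_k+p_k-\bar p_k\le\frac43\sigma_k .\tag{19}
$$

Fix $\lambda\in(0,1)$. For each $k$, choose $i=i(k)\ge k$ with $p_i\le\underline p_k+1$, and set

$$
z^k=x^*+\lambda(x^i-x^*)\in\mathcal L\cap\operatorname{int}\Omega .
$$

Convexity gives $Q(z^k)\le Q(x^i)+\varepsilon_k$. Combining this with (1) and $\gamma_k\le\gamma_i$, we get

$$
\ell R_k(z^k)\le p_i+\ell\,\Gamma_\omega(x^*,x^0)\ln\frac1\lambda+\ell\gamma_k\varepsilon_k\le\underline p_k+o(\gamma_k).
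$$

Now use (10) and (18) at $z=z^k$, followed by (19):

$$
2\ell\gamma_k\|z^k-x^k\|^2\le4\ell D_k(z^k,x^k)\le\underline p_k-\bar p_k+o(\gamma_k)\le o(\gamma_k).
$$

Thus $\|z^k-x^k\|\to0$, and so $\limsup\|x^k-x^*\|\le\lambda\operatorname{diam}\mathcal L$. Letting $\lambda\downarrow0$ completes the proof. $\square$

**Remark 4.** Condition (H2) holds whenever $\omega$ is continuous and strictly convex on $\Omega$. This result of Kiwiel is recalled in [10, Lemma 5]. So the basic method converges for $\omega(x)=-\sqrt{1-\|x\|^2}$ on the unit ball. It also converges for the von Neumann entropy on the set of density matrices, regarded within its affine hull. These domains are not polytopes, apart from trivial dimensions. By [10, Theorem 1] they fail (H1), and the convergence statement of [1, Theorem 3] does not apply to them.

## 5 Conclusions

A vanishing anchor extends the convex convergence theorem of [1] to boundary solutions, for every ordering cone. The Fitzpatrick distance takes the place of the Bregman distance in the $\mathcal O(1/k)$ bound. This removes the logarithmic loss for barrier kernels, which the unanchored method cannot avoid. The iterates dominate the starting point and can be made to converge without (H1) or (H2).

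Two limitations remain. For barriers, we obtain either the rate $\mathcal O(1/k)$, or convergence of the whole sequence together with the rate $\mathcal O(\gamma_k/k)$ for an arbitrarily slowly diverging $\gamma_k$. We do not know whether this last factor can be removed. Also, the anchor is designed for the convex case, and we do not improve the linear rates of [1] under relative strong convexity.

## References

1. J. Chen, L. Tang, X. Yang: Convergence rates analysis of interior Bregman gradient method for vector optimization problems. arXiv:2206.10070 (2022).
2. J. Fliege, B. F. Svaiter: Steepest descent methods for multicriteria optimization. Math. Methods Oper. Res. 51, 479–494 (2000).
3. L. M. Graña Drummond, B. F. Svaiter: A steepest descent method for vector optimization. J. Comput. Appl. Math. 175, 395–414 (2005).
4. J. Fliege, A. I. F. Vaz, L. N. Vicente: Complexity of gradient descent for multiobjective optimization. Optim. Methods Softw. 34, 949–959 (2019).
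5. H. Tanabe, E. H. Fukuda, N. Yamashita: Convergence rates analysis of a multiobjective proximal gradient method. Optim. Lett. 17, 333–350 (2023).
6. H. H. Bauschke, J. Bolte, M. Teboulle: A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. Math. Oper. Res. 42, 330–348 (2017).
7. H. Lu, R. M. Freund, Y. Nesterov: Relatively smooth convex optimization by first-order methods, and applications. SIAM J. Optim. 28, 333–354 (2018).
8. R.-A. Dragomir, A. B. Taylor, A. d'Aspremont, J. Bolte: Optimal complexity and certification of Bregman first-order methods. Math. Program. 194, 41–83 (2022).
9. A. De Marchi, Y. Malitsky, A. B. Taylor: Mirror descent algorithms with logarithmic barriers. arXiv:2608.22834 (2026).
10. E. Pauwels: On the nature of Bregman functions. arXiv:2302.02689 (2023).
11. J. Bolte, E. Pauwels: Curiosities and counterexamples in smooth convex optimization. Math. Program. 195, 553–603 (2022).
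12. W. Li, K. Wei: Does policy mirror descent converge in policy with non-decomposable mirror maps? A counterexample. arXiv:2610.19853 (2026).
13. H. Chen, J. Fan, A. M.-C. So: A unified framework for iterate convergence of Bregman proximal methods. arXiv:2608.05536 (2026).
14. B. Halpern: Fixed points of nonexpanding maps. Bull. Amer. Math. Soc. 73, 957–961 (1967).
15. Y. Nesterov: Primal-dual subgradient methods for convex problems. Math. Program. 120, 221–259 (2009).
16. R. I. Boţ, K. Sonntag: Inertial dynamics with vanishing Tikhonov regularization for multiobjective optimization. Preprint (2024).
17. S. Fitzpatrick: Representing monotone operators by convex functions. Proc. Centre Math. Anal. Austral. Nat. Univ. 20, 59–65 (1988).
18. R. S. Burachik, M. N. Dao, S. B. Lindstrom: The generalized Bregman distance. SIAM J. Optim. 31, 404–424 (2021).
19. Y. Nesterov, A. Nemirovskii: Interior-Point Polynomial Algorithms in Convex Programming. SIAM, Philadelphia (1994).
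20. R. T. Rockafellar: Convex Analysis. Princeton University Press, Princeton (1970).
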